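# On self-concordant penalty functions in a Hilbert space: metric entropy in place of dimension

Claude

*Autonomous unpublished manuscript*

We show that, for any compact convex set in a Hilbert space and any tolerance $\delta>0$, the quadratic penalty can be replaced by a self-concordant function whose parameter is bounded by the metric entropy of the set. The entropy is taken at a scale smaller than $\delta$ by a logarithmic factor. Any continuous convex quadratic functional can then be approximately minimized over the set, with constraint violation at most $\delta$. Up to logarithms, the number of Newton steps is the square root of this entropy. The work of constructing and evaluating the penalty is not counted. For entropy $O(\delta^{-\alpha})$, $\alpha\ne2$, the parameter is $O(\delta^{-\alpha})$, and this order cannot be improved in that class of sets.

## 1. Introduction

The cost of a penalty method depends both on the number of unconstrained problems and on the difficulty of each. Morrison proposed in 1968 [11] a penalty function governed by one lower estimate $M$ of the optimal value. Grzegórski in 1978 [6] carried the method over to infinite-dimensional spaces, with optimal control in view. He used the functional
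$$I(x)=p\,(F(x)-M)_+^r+G(x),$$
where $G$ penalizes the constraint $x\in Q$, and described how $p$ and $r$ affect the outer iteration. An efficient method for minimizing $I$ is an assumption of [6], and the total cost is examined there only by an experiment in $R^4$. We bound the total number of inner steps for the following problem.

**Problem 1.** Let $Q$ be a non-empty compact convex subset of a real Hilbert space $X$, let $F$ be a continuous convex quadratic (possibly linear) functional, and let $D=\min_QF$. Given $\delta,\eta>0$, find $x$ such that
$$\operatorname{dist}(x,Q)\le\delta,\qquad F(x)\le D+\eta .$$

The penalty has to be chosen from $Q$ and $\delta$ alone, before $F$ is known. Nothing is assumed about the conditioning of $F$.

For $X=R^n$ the classical answer is due to Nesterov and Nemirovskii in 1994 [15]. Every convex body has a self-concordant barrier with parameter $O(n)$, so that $\sqrt n$ Newton steps, times a logarithm, suffice. Bubeck and Eldan [2] gave another construction, and Lee and Yue [7] obtained the exact parameter $n$. For symmetric cones, Dai, Diao, Liu and Zhang in 2026 [3] matched the interior-point bound by a smoothing method whose iterates need not be interior.

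In infinite dimensions, Renegar [17] treats sets that possess a barrier with a finite parameter, and Weiser [20] studies barrier methods for optimal control. A compact set, however, has no interior point there. One can first approximate $Q$ within $\delta$ by a subset of an $n$-dimensional subspace and then apply the finite-dimensional theory.

We show that the dimension of such a subspace can be replaced by the metric entropy, which may be of much lower order. Let $N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centred in $Q$, that cover $Q$, and put
$$H(\varepsilon)=1+\ln N(\varepsilon).$$
For $\operatorname{diam}Q\le R$, $\delta\le R$ and $j=\lceil2\log_2(3R/\delta)\rceil$, Problem 1 is solved in
$$O\Big(\sqrt{H\big(\delta/(12j)\big)\,L}+L\Big)$$
Newton steps, where $L$ is the logarithm defined in Theorem 3. In $R^n$ this gives again $\sqrt n$ times a logarithm. For controls of bounded variation it gives $\delta^{-1/2}$, while the bound through a subspace is $\delta^{-1}$, both up to logarithms.

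It also follows that $Q$ lies within $\delta$ of a convex set with a barrier of parameter $O(H(\delta/(12j)))$. In Section 4 we prove that the entropy gives the right order of the parameter for cubes and for classes with power-type entropy of exponent other than 2. The same argument shows that every barrier of the $\ell_q^n$ ball, $q\ne2$, has parameter at least of order $n$. Bubeck, Cohen, Lee and Li [1] proved this for symmetric barriers, with a logarithmic loss.

The construction uses the log-Laplace transform, as in [2], and applies it to the density that defines the Wills functional. Mourtada [12] relates that functional to covering numbers and Gaussian widths, and the proof of Theorem 2 uses his upper estimate. Convex hulls of nets were studied, also with logarithmic losses, by Milman and Szarek [10]. The way of counting steps follows Dvurechensky and Nesterov [5]. The lower bound uses Lindeberg's replacement method [8] and is related to the obstruction to smooth approximation found by Nemirovskii and Semenov [13].

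## 2. Self-concordant penalty function of a compact set

A convex $C^3$ function $f$ on an open convex set $\Omega\subset X$ is called *self-concordant* if each $f''(x)$ has a bounded inverse, $f$ tends to $+\infty$ at the boundary points of $\Omega$, and
$$|f'''(x)[h,h,h]|\le2\,\big(f''(x)[h,h]\big)^{3/2}.\tag1$$
It is a *$\nu$-barrier* if also $(f'(x)[h])^2\le\nu f''(x)[h,h]$. Adding a continuous convex quadratic functional preserves self-concordance. In finite dimensions so does the Legendre transformation $f\mapsto f^*$ ([15], Sec. 2.4).

Let $\Theta\ge3$. A self-concordant function $G\ge0$ defined on all of $X$ will be called a *$(\Theta,\delta)$-penalty* of $Q$ if
$$G(x)\le\Theta\ \text{ for }x\in Q,\qquad G(x)>3\Theta\ \text{ for }\operatorname{dist}(x,Q)>\delta.\tag2$$
Condition (2) relaxes the requirement in [6] that $G$ vanish exactly on $Q$. The number $\Theta$ cannot be reduced by rescaling $G$, because (1) fixes the scale.

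**Problem 2.** Given $Q$ and $\delta$, find a $(\Theta,\delta)$-penalty with $\Theta$ as small as possible.

For a non-empty compact set $A\subset R^d$ define the Wills functional and the Gaussian width by
$$W(A)=(2\pi)^{-d/2}\int_{R^d}e^{-\operatorname{dist}(z,A)^2/2}\,dz,\qquad w(A)=\mathbb E\max_{a\in A}\,(\gamma,a),$$
where $\gamma$ is a standard Gaussian vector. By its definition, $W$ is monotone, translation invariant and subadditive on unions. We also use McMullen's inequality ([9]; see [19] for this form):
$$\ln W(A)\le w(A).\tag3$$

**LEMMA 1.** For each non-empty compact convex $K\subset R^d$ there is a self-concordant function $f$ on $R^d$ such that
$$\tfrac12\operatorname{dist}(x,K)^2\le f(x)\le\tfrac12\operatorname{dist}(x,K)^2+\ln W(K).\tag4$$

Proof. Put
$$\Lambda(y)=\ln\Big[(2\pi)^{-d/2}\int e^{(y,z)-\operatorname{dist}(z,K)^2/2}\,dz\Big],\qquad \Lambda_0(y)=\max_{a\in K}\,(y,a)+\tfrac12\|y\|^2 .$$
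Completing the square gives
$$(y,z)-\tfrac12\operatorname{dist}(z,K)^2=\max_{a\in K}\Big\{(y,a)+\tfrac12\|y\|^2-\tfrac12\|z-y-a\|^2\Big\}.$$
The right side is at most $\Lambda_0(y)-\frac12\operatorname{dist}(z-y,K)^2$. It is at least $\Lambda_0(y)-\frac12\|z-y-a_y\|^2$, where $a_y$ maximizes $(y,a)$ on $K$. Integration yields
$$\Lambda_0\le\Lambda\le\Lambda_0+\ln W(K).\tag5$$

The integrand defining $\Lambda(y)$, once normalized, is a positive log-concave density. With respect to it, $\Lambda''(y)[h,h]$ and $\Lambda'''(y)[h,h,h]$ are the second and third central moments of $(h,z)$. This random variable is log-concave, and every centred log-concave real variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ ([2], Lemma 2). Hence $\Lambda$ is self-concordant, and so is $\Lambda^*$.

Since $\Lambda_0^*=\frac12\operatorname{dist}(\cdot,K)^2$, it follows from (5) that $f=\Lambda^*+\ln W(K)$ is finite everywhere and satisfies (4). Q.E.D.

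In general $Q$ has infinite Gaussian width, so we apply Lemma 1 to the convex hull of a net. Let $\operatorname{diam}Q\le R$, and let $S\subset Q$ be the set of centres of $N(\varepsilon)$ balls of radius $\varepsilon$ covering $Q$. Put $K=\operatorname{conv}S$. We compute $W$ and $w$ in a finite-dimensional subspace $E$ containing $S$.

**LEMMA 2.** For every $\sigma>0$ and every integer $j\ge1$,
$$\ln W(K/\sigma)\le H(\varepsilon)+\frac{2j\varepsilon\sqrt{H(\varepsilon)}}{\sigma}+\frac{2^{-j}R^2}{2\sigma^2}.\tag6$$

Proof. The midpoint of any $s,s'\in S$ belongs to $Q$. Hence it can be written as $s''+e$ with $s''\in S$ and $\|e\|\le\varepsilon$. Choose one such $e$ for each pair, and let $\Delta$ be the convex hull of these at most $N(\varepsilon)^2$ vectors. The usual estimate for a maximum of Gaussian variables gives
$$w(\Delta)\le\varepsilon\sqrt{2\ln\big(N(\varepsilon)^2\big)}\le2\varepsilon\sqrt{H(\varepsilon)}.$$

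Let $A_j$ be the set of averages of $2^j$ points of $S$, repetitions allowed. We claim that $A_j\subset S+j\Delta$. This is clear for $j=0$. A point of $A_{j+1}$ is the midpoint of two points of $A_j$, so by induction it belongs to
$$\tfrac12(S+S)+j\Delta\subset S+(j+1)\Delta.$$
Subadditivity, translation invariance and (3) now give
$$\ln W(A_j/\sigma)\le\ln N(\varepsilon)+j\,w(\Delta)/\sigma.\tag7$$

To pass from $A_j$ to $K$ we use Maurey's argument [16]. For $x\in K$ take $2^j$ independent random points of $S$ with mean $x$, and let $a\in A_j$ be their average. For every $z\in E$,
$$\operatorname{dist}(z,A_j)^2\le\mathbb E\|z-a\|^2=\|z-x\|^2+\mathbb E\|a-x\|^2\le\|z-x\|^2+2^{-j}R^2 .$$
Thus $\operatorname{dist}(z,K)^2\ge\operatorname{dist}(z,A_j)^2-2^{-j}R^2$. Inserting this in the definition of $W$ and using (7), we obtain (6). Q.E.D.

Now we can solve Problem 2 in terms of the entropy.

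**THEOREM 1.** Let $Q$ be a non-empty compact convex subset of a Hilbert space, with $\operatorname{diam}Q\le R$. Let $0<\delta\le R$ and $j=\lceil2\log_2(3R/\delta)\rceil$. For every $0<\varepsilon\le\delta/3$ the set $Q$ has a $(\Theta,\delta)$-penalty $G$ with
$$\Theta=6H(\varepsilon)\big(1+144j^2\varepsilon^2/\delta^2\big).\tag8$$
In particular, one may take $\Theta=12H(\delta/(12j))$. Moreover,
$$\operatorname{dist}(x,Q)\le\delta\sqrt{G(x)/(3\Theta)}\le\operatorname{dist}(x,Q)+\delta\quad\text{for }x\in X.\tag9$$

Proof. Put $\sigma^2=\delta^2/(6\Theta)$. By (8) and the choice of $j$, the three terms on the right of (6) are at most $\Theta/6$, $\Theta/6$ and $\Theta/3$. Hence
$$\ln W(K/\sigma)\le2\Theta/3.\tag{10}$$
Let $f$ be the function of Lemma 1 for $K/\sigma\subset E$, and let $\Pi$ be the orthogonal projection onto $E$. Define
$$G(x)=f(\Pi x/\sigma)+\frac{\|x-\Pi x\|^2}{2\sigma^2}.$$
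This function is self-concordant on $X$. By (4) and (10),
$$\frac{3\Theta}{\delta^2}\operatorname{dist}(x,K)^2\le G(x)\le\frac{3\Theta}{\delta^2}\operatorname{dist}(x,K)^2+\frac{2\Theta}3 .$$
Since $S\subset K\subset Q$, we have
$$\operatorname{dist}(x,Q)\le\operatorname{dist}(x,K)\le\operatorname{dist}(x,Q)+\delta/3.$$
The last two displays imply (2) and (9). Q.E.D.

For power-type entropy of exponent other than 2 the logarithm $j$ disappears.

**THEOREM 2.** In the setting of Theorem 1, assume that $H(u)\le A u^{-\alpha}$ for $0<u\le R$, where $\alpha>0$ and $\alpha\ne2$. Then $Q$ has a $(\Theta,\delta)$-penalty with $\Theta=C_\alpha A\delta^{-\alpha}$, where $C_\alpha$ depends only on $\alpha$.

Proof. Take $\varepsilon=\delta/3$ and $m=A\varepsilon^{-\alpha}\ge1$. Constants $C$ below depend only on $\alpha$. Dudley's inequality [4] states that
$$w(Y)\le C\int_0^{\operatorname{diam}Y}\sqrt{\ln N_Y(u)}\,du,$$
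where $N_Y(u)$ is the number of balls of radius $u$ needed to cover $Y$.

If $\alpha<2$, divide $K$ into its intersections with the $N(\varepsilon)$ covering balls. Each piece is a subset of $Q$ and has width at most
$$C\int_0^{2\varepsilon}\sqrt{Au^{-\alpha}}\,du\le C\varepsilon\sqrt m .$$
If $\alpha>2$, then
$$w(K)=w(S)\le C\Big(\varepsilon\sqrt m+\int_\varepsilon^R\sqrt{Au^{-\alpha}}\,du\Big)\le C\varepsilon\sqrt m .$$
In both cases subadditivity and (3), with $\sigma^2=\delta^2/(6\Theta)$, give $\ln W(K/\sigma)\le m+C\sqrt{m\Theta}$. Thus (10) holds when $\Theta$ is a sufficiently large multiple of $m$. The rest of the proof of Theorem 1 is unchanged. Q.E.D.

These theorems can also be stated for barriers.

**COROLLARY.** Let $G$ be a $(\Theta,\delta)$-penalty of $Q$. The open convex set $\Omega=\{G<2\Theta\}$ contains $Q$, lies within distance $\delta$ of $Q$, and has the $4\Theta$-barrier $-4\Theta\ln(2\Theta-G)$.

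Proof. The inclusions follow from (2). Put $u=2\Theta-G\le2\Theta$ and $\varphi=-\ln u$. Along any line, with $a=G'/u$ and $b=G''/u$,
$$\varphi'=a,\qquad\varphi''=a^2+b,\qquad\varphi'''=2a^3+3ab+G'''/u.$$
Here $|2a^3+3ab|\le2(a^2+b)^{3/2}$ and $|G'''|/u\le2\sqrt u\,b^{3/2}$. Therefore
$$|\varphi'''|\le2(1+\sqrt{2\Theta})(\varphi'')^{3/2},\qquad(\varphi')^2\le\varphi''.$$
It remains to note that $(1+\sqrt{2\Theta})^2\le4\Theta$ for $\Theta\ge3$. Q.E.D.

## 3. Choice of $p$ and the number of Newton steps

Let $G$ be a $(\Theta,\delta)$-penalty of $Q$. We take $r=1$ and omit the positive part, so that the shift $M$ does not affect the minimizers. Thus we work with
$$I_p(x)=pF(x)+G(x).$$
The shift will serve as a lower bound for $D$ and as a termination criterion.

We recall the standard properties of a self-concordant function $f$ on $X$ ([14], Secs. 5.1 and 5.2). Their proofs do not involve the dimension; see also [17]. For a positive operator $U$ write $\|h\|_U=(Uh,h)^{1/2}$. If $t=\|h\|_{f''(x)}<1$, then
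$$(1-t)^2f''(x)\le f''(x+h)\le(1-t)^{-2}f''(x).\tag{11}$$
If the Newton decrement $\lambda=\|f'(x)\|_{f''(x)^{-1}}$ is less than 1, then $f$ has a unique minimizer $\hat x$, and
$$\|\hat x-x\|_{f''(x)}\le\frac\lambda{1-\lambda},\qquad f(x)-f(\hat x)\le\frac{\lambda^2}{1-\lambda},\qquad\lambda^+\le\Big(\frac\lambda{1-\lambda}\Big)^2.\tag{12}$$
Here $\lambda^+$ is the decrement after one full Newton step.

Let $V>0$ bound the oscillation of $F$ on $\{x:\operatorname{dist}(x,Q)\le\delta\}$. Let $x_0$ be the minimizer of $G$. It exists because $G$ is continuous and convex and has a non-empty bounded sublevel set, and it does not depend on $F$. Put $p_0=1/(10V)$, and for $k=0,1,2,\dots$ define
$$M_k=F(x_k)+\frac{G(x_k)-\Theta-1}{p_k}.\tag{13}$$
This is the shift of [6] for $r=1$, corrected for the tolerance in (2) and for inexact minimization. We stop if $F(x_k)\le M_k+\eta$. Otherwise we set
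$$\omega_k=\|F'(x_k)\|_{I_{p_k}''(x_k)^{-1}},\qquad p_{k+1}=p_k+\frac1{10(\omega_k+1/p_k)},\tag{14}$$
$$x_{k+1}=x_k-I_{p_{k+1}}''(x_k)^{-1}I_{p_{k+1}}'(x_k).\tag{15}$$

**THEOREM 3.** Let $F$ and $Q$ be as in Problem 1, let $G$ be a $(\Theta,\delta)$-penalty of $Q$, and let $0<\eta\le V$. Put
$$L=\ln\big(10(\Theta+1)V/\eta\big).$$
All the iterates satisfy $\operatorname{dist}(x_k,Q)\le\delta$ and $M_k\le D$. The iteration stops at a solution of Problem 1 after at most
$$1+26\sqrt{\Theta L}+15L\tag{16}$$
Newton steps.

Proof. If $\|h\|_{G''(x)}\le\frac12$, then (11) gives $G(x+h)+G(x-h)-2G(x)\le1$. Since $G\ge0$ and $\Theta\ge3$, we conclude that
$$G(x)\le\Theta+1,\quad\|h\|_{G''(x)}\le\tfrac12\quad\Longrightarrow\quad G(x+h)\le3\Theta.\tag{17}$$

Denote by $\lambda(x,p)$ the decrement of $I_p$ at $x$. We first show that $\lambda(x_k,p_k)\le1/10$.

For $\|h\|_{G''(x_0)}\le\frac12$, the points $x_0\pm h$ lie within $\delta$ of $Q$, by (17) and (2). As $F$ is quadratic,
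$$2F'(x_0)[h]=F(x_0+h)-F(x_0-h)\le V.$$
Hence $\lambda(x_0,p_0)\le p_0V=1/10$. Suppose that the bound holds for $k$. Since $I_p''(x_k)$ increases with $p$, (14) gives
$$\lambda(x_k,p)\le\tfrac1{10}+(p-p_k)\omega_k\le\tfrac15\quad\text{for }p_k\le p\le p_{k+1}.\tag{18}$$
By (12), $\lambda(x_{k+1},p_{k+1})\le1/16$, which completes the induction.

From (12) and (2) we get
$$I_{p_k}(x_k)\le\min I_{p_k}+1\le p_kD+\Theta+1,$$
that is, $M_k\le D$. If the iteration does not stop at $k$, then $G(x_k)+p_k\eta<\Theta+1$, and so
$$G(x_k)<\Theta+1,\qquad\ln(p_k/p_0)\le L.\tag{19}$$
The step (15) has length at most $1/5$ in the norm of $G''(x_k)$. Thus (17) gives $G(x_{k+1})\le3\Theta$. By (2), every iterate lies within $\delta$ of $Q$, and an iterate at which we stop solves Problem 1.

It remains to count the steps. Fix an index $k$ at which the iteration does not stop. By (18) and (12), $I_p$ has a unique minimizer $x(p)$ for $p_0\le p\le p_k$. The implicit function theorem, applied to $pF'(x)+G'(x)=0$, gives
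$$\frac d{dp}G(x(p))=p\,\omega(p)^2,\qquad\omega(p)=\|F'(x(p))\|_{I_p''(x(p))^{-1}}.$$
By (12), (17) and (19), $G(x(p_k))\le3\Theta$. Therefore $\int_{p_0}^{p_k}p\,\omega^2dp\le3\Theta$, and the Cauchy–Schwarz inequality yields
$$\int_{p_0}^{p_k}\Big(\omega(p)+\frac1p\Big)dp\le\sqrt{3\Theta L}+L.\tag{20}$$

Now let $i<k$ and $p_i\le p\le p_{i+1}$, and put $U=I_p''(x_i)$, $h=x(p)-x_i$. Then $p\le1.1p_i$ and $U\le1.1\,I_{p_i}''(x_i)$. By (18) and (12), $\|h\|_U\le1/4$, and so (11) gives $I_p''(x(p))\le\frac{16}9U$. Since $0\le pF''\le U$, we also have $\|F''h\|_{U^{-1}}\le1/(4p)$. Consequently
$$\omega(p)\ge\frac34\,\|F'(x_i)+F''h\|_{U^{-1}}\ge\frac34\Big(\frac{\omega_i}{\sqrt{1.1}}-\frac1{4p}\Big),$$
whence $\omega(p)+1/p\ge0.7(\omega_i+1/p_i)$. By (14), each interval $[p_i,p_{i+1}]$ contributes at least $0.07>1/15$ to the integral (20). Thus $k\le15(\sqrt{3\Theta L}+L)$, which implies (16). Q.E.D.

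REMARKS: 1. In $R^n$ we have $N(\varepsilon)\le(1+2R/\varepsilon)^n$. Theorem 1 then gives $\Theta=O(n\ln(2R/\delta))$, and (16) is $\sqrt n$ times a logarithm.

2. Suppose, as in [6], that $F(x)-F(y)\ge(F'(y),x-y)+c\|x-y\|^2$ with $c>0$, and let $\bar x$ minimize $F$ on $Q$. Optimality of $\bar x$ gives $(F'(\bar x),x_k-\bar x)\ge-\delta\|F'(\bar x)\|$. Hence the last iterate satisfies
$$c\|x_k-\bar x\|^2\le\eta+\delta\|F'(\bar x)\|.$$

3. The bound (16) counts linear systems. The function $G$ is defined through integrals, like the barriers of [15] and [2], here over a space whose dimension may be as large as $N(\varepsilon)$. We make no claim about the arithmetic cost of evaluating it or of finding $x_0$.

**Example.** We add constraints to a control problem of the kind considered in [6]. Let
$$\dot y=A(t)y+b(t)u,\qquad y(0)=y_0,\qquad0\le t\le1,$$
with continuous coefficients and a scalar control. For arbitrary weights $\beta_1,\beta_2\ge0$ let
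$$F(u)=\|y-\bar y\|_{L^2}^2+\beta_1\|u\|_{L^2}^2+\beta_2|y(1)-y_1|^2,$$
$$Q=\{u\in L^2[0,1]:\ |u|\le1,\ \operatorname{Var}u\le1\}.$$
The set $Q$ is convex, and it is compact by Helly's theorem. Its elements are differences of uniformly bounded monotone functions, so $H(\varepsilon)=O(1/\varepsilon)$ ([18], Theorem 2.7.5). By Theorems 2 and 3,
$$O\big(\sqrt{L/\delta}+L\big)$$
Newton steps suffice. The weights and the dynamics enter only through the logarithm $L$.

On the other hand, $Q$ contains $m$ orthogonal functions of norm $1/(2\sqrt m)$, namely the halves of the indicators of $m$ equal intervals. Their squared distances from a subspace of dimension at most $m/2$ sum to at least $1/8$. Hence a subspace approximating all of $Q$ within $\delta$ has dimension $n$ at least of order $\delta^{-2}$, and $\sqrt n$ is at least of order $\delta^{-1}$.

## 4. Lower bounds for the parameter $\Theta$

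The idea of this section is that a self-concordant function with a small range cannot distinguish two product distributions having the same first two moments.

**LEMMA 3.** Let $G\ge0$ be self-concordant on an open convex subset of $R^n$, and put $G=+\infty$ elsewhere. Let $\xi$ and $\zeta$ be random vectors, each with independent coordinates of mean 0, variance 1 and third absolute moment at most 2. Suppose that, for some $\Theta,\tau>0$,
$$\mathbb E\operatorname{dist}(\xi,\{G\le\Theta\})^2\le\frac{\tau^2}{12},\qquad\mathbb P\big(\operatorname{dist}(\zeta,\{G\le3\Theta\})\ge\tau\big)\ge\frac34 .$$
Then $\Theta\ge\tau^6/(384n^2)$.

Proof. Put
$$\hat G(x)=\min_z\big\{G(z)+3\Theta\|x-z\|^2/\tau^2\big\}.$$
This is the Legendre transform of $G^*(y)+\tau^2\|y\|^2/(12\Theta)$. Hence $\hat G$ is self-concordant on $R^n$, and its Hessian is at most $6\Theta/\tau^2$ times the identity. By (1), its third derivative in any unit direction is at most $2(6\Theta/\tau^2)^{3/2}$ in absolute value.

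Take $\xi$ and $\zeta$ independent, and replace the coordinates of $\xi$ by those of $\zeta$, one at a time. Expand $\hat G$ in the replaced coordinate about zero. The terms of order at most two have equal expectations, so
$$\mathbb E\hat G(\zeta)-\mathbb E\hat G(\xi)\le n\cdot\frac{2+2}6\cdot2\Big(\frac{6\Theta}{\tau^2}\Big)^{3/2}.\tag{21}$$
The first assumption gives $\mathbb E\hat G(\xi)\le5\Theta/4$. At distance at least $\tau$ from $\{G\le3\Theta\}$ we have $\hat G\ge3\Theta$. Since $\hat G\ge0$, the second assumption gives $\mathbb E\hat G(\zeta)\ge9\Theta/4$. The left side of (21) is thus at least $\Theta$, and the assertion follows. Q.E.D.

**THEOREM 4.** Let $1\le q\le\infty$, $q\ne2$, and $Q=\{x\in R^n:\|x\|_q\le n^{1/q}\}$. There is $c>0$, depending only on $q$, such that for all sufficiently large $n$:

(a) every $(\Theta,\delta)$-penalty of $Q$ with $\delta\le c\sqrt n$ has $\Theta\ge cn$;

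(b) every $\nu$-barrier on the interior of $Q$ has $\nu\ge cn$.

Proof. Let $s$ have independent coordinates $\pm1$ with equal probabilities. Let $s'$ have independent coordinates $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Both vectors satisfy the moment conditions of Lemma 3.

Consider a vector with $k\ge1$ coordinates $\pm a$ and the others zero. By symmetry and uniqueness of the projection, its distance from $\rho Q$ is $\sqrt k\,(a-\rho(n/k)^{1/q})_+$. With $\rho_*=2^{1-2/q}$, the law of large numbers gives
$$\frac{\operatorname{dist}(s,\rho Q)}{\sqrt n}=(1-\rho)_+,\qquad\frac{\operatorname{dist}(s',\rho Q)}{\sqrt n}\to(1-\rho/\rho_*)_+\ \text{ in probability}.$$
Both ratios are bounded by 2.

Since $\rho_*\ne1$, we may choose
$$\rho_1=\min(1,\rho_*)<\rho_2<\max(1,\rho_*).$$
Take $(\xi,\zeta)=(s,s')$ if $q>2$, and $(\xi,\zeta)=(s',s)$ if $q<2$. Then $\mathbb E\operatorname{dist}(\xi,\rho_1Q)^2=o(n)$. Also, for some $c_1>0$, we have $\operatorname{dist}(\zeta,\rho_2Q)\ge2c_1\sqrt n$ with probability tending to 1.

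Apply Lemma 3 with $\tau=c_1\sqrt n$. For large $n$ it gives $\Theta\ge c_1^6n/384$ whenever a self-concordant $G\ge0$ satisfies
$$\rho_1Q\subset\{G\le\Theta\},\qquad\{G\le3\Theta\}\subset\{x:\operatorname{dist}(x,\rho_2Q)\le c_1\sqrt n\}.\tag{22}$$
Every $(\Theta,\delta)$-penalty of $\rho_1Q$ with $\delta\le c_1\sqrt n$ satisfies (22). A dilation gives (a).

For (b), after a dilation, let $b$ be a $\nu$-barrier on the interior of $\rho_2Q$. Let $\hat x$ be its minimizer and put $G=b-b(\hat x)$. By [15], Proposition 2.3.2,
$$b(x+t(y-x))\le b(x)-\nu\ln(1-t)$$
for interior $x$, for $y\in\rho_2Q$ and for $0\le t<1$. Taking $x=\hat x$, $y=-\hat x$, $t=\frac12$ gives $G(0)\le\nu\ln2$. Taking next $x=0$, $t=\rho_1/\rho_2$ shows that (22) holds with $\Theta=\nu\ln\big(2/(1-\rho_1/\rho_2)\big)$. Q.E.D.

For the cube ($q=\infty$) and $\delta=c\sqrt n$, Theorem 1 gives $\Theta=O(n)$, so it is exact there up to a constant factor. The next theorem shows the same for Theorem 2, with one set for all small $\delta$.

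**THEOREM 5.** For every $\alpha>0$ there is a compact convex set $Q\subset\ell_2$ with $H(u)=O(u^{-\alpha})$ as $u\to0$, and a constant $c>0$, such that for all sufficiently small $\delta$ every $(\Theta,\delta)$-penalty of $Q$ has $\Theta\ge c\,\delta^{-\alpha}$.

Proof. Write $\ell_2$ as the orthogonal sum of the spaces $E_i=R^{2^i}$, $i\ge0$. Let $Q$ be the product of the cubes
$$Q_i=2^{-i/2-i/\alpha}[-1,1]^{2^i}\subset E_i.$$
The cube $Q_i$ lies in the ball of radius $2^{-i/\alpha}$ about the origin, so $Q$ is compact.

Fix $J$. For $i\le J$ cover $Q_i$ by balls of radius $2^{-J/\alpha-(J-i)}$ centred in $Q_i$. By the volume estimate, the logarithm of their number can be made at most $C2^i(J-i+1)$, where $C$ depends only on $\alpha$. For $i>J$ replace $Q_i$ by its centre. This gives a net of $Q$ with radius $O(2^{-J/\alpha})$ and logarithmic cardinality $O(2^J)$, which proves the entropy bound.

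The point of $Q$ nearest to a point of $E_i$ belongs to $Q_i$. Hence a $(\Theta,\delta)$-penalty of $Q$, restricted to $E_i$, is a $(\Theta,\delta)$-penalty of $Q_i$. Let $c_0$ be the constant of Theorem 4 for $q=\infty$. After a dilation, that theorem gives $\Theta\ge c_02^i$ whenever $i$ is large and $\delta\le c_02^{-i/\alpha}$. We take the largest $i$ satisfying the last inequality. Q.E.D.

REMARKS: 1. Theorems 4 and 5 bound the parameter of a penalty or a barrier. They are not lower bounds on the number of steps of arbitrary algorithms. We do not know whether the logarithm $j$ can be removed from Theorem 1 for all sets.

2. Reflexivity, which suffices for the convergence theorem of [6], cannot replace the Hilbert structure in Theorem 1. Measure distances in $R^n$ by the $\ell_q$ norm, $1<q<2$, and let $Q$ be the unit $\ell_1$ ball. Keeping the $k$ largest coordinates of a point of $Q$ causes an error of at most $k^{1/q-1}$. Hence $H(\varepsilon)=O(\ln n)$ for each fixed $\varepsilon$.

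Suppose that $Q$ has a $(\Theta,1)$-penalty. The Corollary gives a $\nu$-barrier, $\nu=4\Theta$, on a set $\Omega$ between $Q$ and the $\ell_q$ ball of radius 2. Let $\hat x$ be its minimizer and $\mathcal E$ the unit ellipsoid of its Hessian there. Then $\hat x+\mathcal E\subset\overline\Omega\subset\hat x+3\nu\mathcal E$ ([14], Sec. 5.3). By symmetry, $Q\subset3\nu\mathcal E$, and $\mathcal E$ lies in the $\ell_q$ ball of radius 2. By the parallelogram law, some vector of signs belongs to $3\nu\sqrt n\,\mathcal E$. Therefore $\Theta\ge n^{1/q-1/2}/24$.

## References

1. S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *Proc. 50th ACM STOC* (2018).
2. S. Bubeck, R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier. *Proc. COLT* (2015); arXiv:1412.1587.
3. Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).
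4. R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** (1967).
5. P. Dvurechensky, Yu. Nesterov, Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper, Louvain-la-Neuve 2018.
6. S. M. Grzegórski, On a generalization of Morrison's method. *Control and Cybernetics* **7**, No. 3 (1978).
7. Y. T. Lee, M.-C. Yue, Universal barrier is $n$-self-concordant. *Math. Oper. Res.* **46** (2021).
8. J. W. Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** (1922).
9. P. McMullen, Inequalities between intrinsic volumes. *Monatsh. Math.* **111** (1991).
10. V. D. Milman, S. J. Szarek, A geometric lemma and duality of entropy numbers. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math. 1745, Berlin 2000.
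11. D. D. Morrison, Optimization by least squares. *SIAM J. Numer. Anal.* **5** (1968).
12. J. Mourtada, Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023).
13. A. S. Nemirovskii, S. M. Semenov, On polynomial approximation of functions on Hilbert space. *Math. USSR Sbornik* **21** (1973).
14. Yu. Nesterov, Lectures on Convex Optimization. 2nd ed., Springer, Cham 2018.
15. Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia 1994.
16. G. Pisier, Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
17. J. Renegar, Linear programming, complexity theory and elementary functional analysis. *Math. Programming* **70** (1995).
18. A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes. Springer, New York 1996.
19. R. A. Vitale, The Wills functional and Gaussian processes. *Ann. Probab.* **24** (1996).
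20. M. Weiser, Interior point methods in function space. *SIAM J. Control Optim.* **44** (2005).
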